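# Separating Probabilistic Grammars and Automata with Rational Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

With real weights, probabilistic context-free grammars (PCFGs) and shift-reduce probabilistic pushdown automata (PPDAs) define the same distributions. We show that with rational weights neither formalism includes the other, when grammars may have empty productions. Each of the two translations is possible over a subfield of the reals exactly when that field is real closed. Even approximate translation can be exponentially costly. There are automata with $O(n)$ transitions, of weight $\frac12$ or $1$, such that every PCFG within total variation distance $0.99$ needs $\Omega(2^n)$ bits when its weights are written as quotients of binary integers.

## 1 Introduction

A stochastic language model can generate a sentence from the top down, as a grammar does, or from left to right, as a shift-reduce automaton does. Abney, McAllester and Pereira (1999), henceforth AMP, proved that the two kinds of model define the same string distributions. They also suggested that neither translation can be made concise. Their translations increase the number of parameters only polynomially, but each parameter is an arbitrary real number. We ask what happens when the parameters have to be written down.

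A small example shows the difficulty. A procedure prints $a$ and then, with equal probabilities, returns, calls itself twice, or stops the whole program. This is a shift-reduce PPDA with weights $\frac13$ and $1$. Its expected output length is $3(\sqrt5-1)/2$. In a consistent PCFG with rational weights, a finite expected length solves a rational linear system. So no such grammar, of any size, defines this distribution.

Theorem 2 gives an example in the other direction too. Theorem 6 shows that the equivalence holds over a field of weights if and only if the field is real closed. Theorem 7 gives rational automata of size $O(n)$ for which every equivalent grammar with algebraic weights has a weight of degree at least $2^n-1$. The last two results also cover inconsistent grammars, whose distributions AMP define by conditioning on termination.

One might hope to escape these obstacles by rounding. Our main result, theorem 13, shows that approximation can require exponential size. The waiting time for $N=2^n-1$ consecutive heads is generated by a shift-reduce PPDA of size $O(n)$. The smallest rational PCFG within any fixed total variation distance below $1$ has size $\Theta(N)$, where size includes the bits of the weights. The proof rests on an inequality for all rational PCFGs (theorem 12):

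$$P_G(T\le |y|\le 2T)=O\!\left(\frac{|G|}{\log T}\right).$$

A small grammar can generate enormously long strings, but it cannot control their order of magnitude.

Earlier lower bounds for translating automata into grammars are polynomial (Goldstine et al., 1982; see Nederhof and Satta, 2006, for probabilistic parsing). Termination probabilities can be irrational, and even inexpressible by radicals (Etessami and Yannakakis, 2009). Hence the standard translation can produce irrational weights, as Brázdil et al. (2015) note. That observation leaves open whether some other grammar avoids them. In the opposite direction, Etessami et al. (2012) observe that Chomsky normal form can force irrational weights.

Closest to our main theorem are results on running times. Finite expected running times can be doubly exponential for automata, but are at most singly exponential for consistent grammars (see Winkler and Katoen, 2023). An exponential bound for *exact* translation into *consistent* grammars can be derived from this gap. Expectations do not control approximation, however. The grammar $X_i\to X_iX_i\mid X_{i-1}$, with equal weights and $X_0=a$, already produces doubly exponential lengths with constant probability. The tail estimates of Brázdil et al. (2015) bound the probability of exceeding a length, whereas we need to bound the probability of a window of lengths.

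## 2 Probabilistic Grammars and Their Size

A PCFG $G$ has a start symbol $S$ and finitely many productions $X\xrightarrow{w}\alpha$. Weights are positive and sum to $1$ for each $X$. Empty and unit productions are allowed. A grammar or automaton is *over* a field $K\subseteq\mathbb R$ if its weights lie in $K$, and is *rational* if it is over $\mathbb Q$.

Expanding nonterminals independently produces a random tree. The *norm* $q_X$ is the probability that the tree grown from $X$ is finite. Terminals have norm $1$. We write $d_X=1-q_X$ and assume $q_S>0$. As in AMP, $P_G(y)$ is the probability of the yield $y$ given that the tree is finite, and $G$ is *consistent* if $q_S=1$. Every symbol reachable from a symbol of norm $1$ has norm $1$.

A production $X\to\alpha$ whose weight has denominator $j$ has size $1+|\alpha|+\lceil\log_2 j\rceil$. The *size* $|G|$ of a rational grammar is the sum of these numbers. Up to a constant factor, it is a lower bound on the length of $G$ in bits. Any product of weights of distinct productions is at least $2^{-|G|}$. All constants in $O$ and $\Omega$ are absolute.

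A *component* is a class of mutually reachable nonterminals. Define a matrix $B$ by

$$B_{XY}=\sum_{X\xrightarrow{w}Y_1\cdots Y_k} w\sum_{i:\,Y_i=Y}\ \prod_{j\ne i}q_{Y_j}.$$

Then $B_{XY}d_Y$ is the probability that exactly one child of a root $X$ has an infinite subtree and that this child is labeled $Y$. If $q_X=1$, then $B_{XY}$ is the expected number of children labeled $Y$. We write $B_A$ for the restriction of $B$ to a set $A$, and $\rho$ for spectral radius.

We use the Perron–Frobenius theorem and two published facts.

- **(F1)** If the members of a component $C$ have norm $1$, then $\rho(B_C)\le1$ (Harris, 1963; Etessami and Yannakakis, 2009).
- **(F2)** In a rational PCFG, $d_X>0$ implies $d_X\ge2^{-O(|G|)}$ (Etessami et al., 2012, theorem 3.12 with propositions 2.1 and 2.2).

**Lemma 1** *(a) Let $A$ be a set of nonterminals of positive norm. Suppose that each right-hand side of a member of $A$ has at most one occurrence of a symbol of $A$, and that its other symbols have norm $1$. Then every member of $A$ has norm $1$.*

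*(b) If $G$ is over $K$ and $q_X=1$, then the expected number $m_X$ of occurrences of a given letter in the yield of $X$ is infinite or lies in $K$.*

**Proof:** (a) The nodes labeled in $A$ along the path from the root follow a finite Markov chain. The chain can stop from every state, so it stops almost surely. The finitely many side subtrees are almost surely finite.

(b) Suppose $0<m_X<\infty$. Let $A$ consist of the nonterminals $Y$ reachable from $X$ with $m_Y>0$. All these means are finite. Counting letters by depth gives $m=\sum_kB_A^kb$, where $b\in K^A$ counts the letters produced in one step. The tails $B_A^km$ tend to $0$ and $m$ is positive, so $B_A^k\to0$. Hence $m=(I-B_A)^{-1}b\in K^A$. ∎

## 3 Stochastic Push-Down Automata

We use AMP's shift-reduce PPDAs, writing a configuration as the stack followed by the state. The initial configuration has two symbols. The last two symbols $YZ$ determine a probability distribution over moves. A *shift* outputs a letter and replaces $YZ$ by some $YZX$. A *reduction* outputs nothing and replaces $YZ$ by some $X$. The automaton halts when one symbol remains. We list transitions only for pairs $YZ$ that can occur.

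Let $P_M(y)$ be the probability that $M$ halts with output $y$. The automaton is *consistent* if it halts almost surely, and *equivalent* to $G$ if $P_M=P_G$. An execution with output $y$ has $2|y|+1$ moves, so $P_M(y)$ is an integer polynomial in the weights. A transition whose weight has denominator $j$ has size $1+\lceil\log_2j\rceil$.

We describe our automata by *programs*. A program is a PCFG with productions $X\to a\beta$, where $a$ is a letter and $\beta$ is either a string of nonterminals or the special symbol $!$. A call to $X$ chooses a production, outputs $a$, and calls the symbols of $\beta$ from left to right. It *fails* if $\beta={!}$, or as soon as one of these calls reports failure. Each nonterminal has a *mode*, which determines what it does on failing:

- *pass*: report the failure to the caller;
- *catch*: report success;
- *retry*: start again.

The mode is *pass* unless we say otherwise.

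A program is executed by a shift-reduce PPDA. The construction is that of AMP's theorem 7, with one extra symbol for failure. The symbols are $\bot$, $[S]$, $[\epsilon]$, $[!]$, and $[\alpha]$ for the suffixes $\alpha$ of the strings $\beta$. The initial configuration is $\bot[S]$, and the moves are as follows.

- With $[X\alpha]$ on top, each production $X\xrightarrow{w}a\beta$ gives a shift of weight $w$ that outputs $a$ and pushes $[\beta]$.
- $[X\alpha][\epsilon]$ reduces to $[\alpha]$.
- $[X\alpha][!]$ reduces to $[!]$, $[\alpha]$ or $[X\alpha]$, according as $X$ passes, catches or retries.
- $\bot[\epsilon]$ and $\bot[!]$ reduce to $[\epsilon]$.

Immediately above $[X\alpha]$ there can only be $[!]$ or a suffix from a production of $X$. So if each nonterminal has boundedly many productions, each of bounded size, the automaton has size linear in that of the program.

Call a program *$\kappa$-killed*, for $\kappa>0$, if its only letter is $a$ and every nonterminal $X$ has mode *pass* and a production $X\xrightarrow{\kappa}a\,!$. Each letter then ends the execution in failure with probability $\kappa$. The output length $\ell$ therefore has a geometrically bounded tail. If $\gamma$ is the probability of success, then

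$$1-\gamma=\sum_{j\ge1}\kappa\Pr(\ell\ge j)=\kappa\,\mathbb E\ell.\tag{1}$$

**Theorem 2** *Consistent rational PCFGs and consistent rational shift-reduce PPDAs define incomparable classes of distributions. This holds even among distributions that give every string a rational probability.*

**Proof:** The program $X\to a\mid aXX\mid a\,!$, with equal weights, has $\gamma=(1+\gamma^2)/3$. Thus $\gamma=(3-\sqrt5)/2$, and $\mathbb E\ell$ is irrational by (1). Lemma 1(b) excludes a consistent rational grammar.

For the other direction take

$$Y\xrightarrow{1/4}YY,\quad Y\xrightarrow{1/4}a,\quad Y\xrightarrow{1/2}\epsilon,\quad H\xrightarrow{1/2}YH,\quad H\xrightarrow{1/2}\epsilon.$$

The length generating functions of $Y$ and $H$ are $2-\sqrt{2-z}$ and $(2-z)^{-1/2}$. Add a copy $H'$ of $H$ over the letter $b$, and the production $S\to HH'$. This grammar is consistent, and

$$P_G(a^ib^j)=\tfrac12\tbinom{2i}{i}\tbinom{2j}{j}8^{-i-j}.$$

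A string begins with $a$ with probability $1-1/\sqrt2$. In a consistent shift-reduce PPDA, that probability is the total weight of the initial shifts that output $a$. These weights cannot all be rational. ∎

## 4 Fields of Weights

Lemma 1(b) does not extend to inconsistent grammars, because conditioning introduces irrational numbers. We need an invariant that survives conditioning. For $\theta\in\mathbb R^\Sigma$, where $\Sigma$ is the alphabet, let $F_X(\theta)$ be the sum over finite trees rooted in $X$ of

$$(\text{weight of the tree})\cdot\exp\Big(\sum_a\theta_a|y|_a\Big).$$

Here $|y|_a$ counts the occurrences of $a$ in the yield. These functions are the least nonnegative solution of

$$F_X=\sum_{X\xrightarrow{w}Y_1\cdots Y_k}w\prod_iF_{Y_i},\qquad F_a=e^{\theta_a}.\tag{2}$$

Call $X$ *heavy* if $F_X(\eta,\dots,\eta)=\infty$ for every $\eta>0$.

**Lemma 3** *Let $G$ be a PCFG over $K$, consistent or not, whose start symbol is heavy. There is a nonzero $c\in K^\Sigma$ such that $F_S(\theta)<\infty$ implies $c\cdot\theta\le0$.*

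**Proof:** Form components using only the nonterminals and productions that occur in finite trees rooted in $S$. If $F_S(\theta)$ is finite, so is $F_X(\theta)$ for each such nonterminal. Choose a component $C$ that contains a heavy nonterminal and has no heavy nonterminal strictly below it.

First, $\rho(B_C)\ge1$. Otherwise there is $v>0$ with $B_Cv<v$ in every coordinate. The matrix $B_C$ is the Jacobian of the equations (2) for $C$ at $\theta=0$ and $F=q$. So for small $\xi>0$, their right-hand sides at $q+\xi v$ are strictly below $q+\xi v$. This persists at $\theta=(\eta,\dots,\eta)$ for small $\eta>0$, since the functions of the lower symbols are finite and continuous there. The least solution is then finite, contradicting heaviness.

Next, all norms in $C$ are $1$. Let $\lambda>0$ be a left Perron vector of $B_C$. On $C$ we have $d=B_Cd+k$, where $k_X$ is the probability in $G$ that a child outside $C$ has an infinite subtree or that at least two children do. Multiplying by $\lambda$ and using $\rho(B_C)\ge1$ gives $k=0$. Hence every symbol outside $C$ in any production of $C$ has norm $1$. If $d$ were nonzero on $C$, it would be positive throughout $C$. Then $k=0$ would also forbid two symbols of $C$ in one right-hand side, and lemma 1(a) would give a contradiction.

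It follows that $B_C$ has entries in $K$, and (F1) gives $\rho(B_C)=1$. This eigenvalue is simple, so we can take $\lambda\in K^C$. Each symbol $Y$ below $C$ has norm $1$ and is not heavy. By lemma 1(b), its vector $m_Y$ of expected letter counts lies in $K^\Sigma$. Put

$$c=\sum_{X\in C}\lambda_X\sum_{X\xrightarrow{w}Y_1\cdots Y_k}w\sum_{i:\,Y_i\notin C}m_{Y_i}.$$

This vector is nonzero, since otherwise $C$ would yield only $\epsilon$.

Suppose $F_S(\theta)<\infty$. Jensen's inequality gives $\ln F_X\ge\sum w\sum_i\ln F_{Y_i}$ for $X\in C$, and $\ln F_Y\ge\theta\cdot m_Y$ for $Y$ below $C$. Multiply the first inequalities by $\lambda_X$ and add. The terms from $C$ cancel because $\lambda B_C=\lambda$, leaving $0\ge c\cdot\theta$. ∎

Given a $\kappa$-killed program, form its *envelope* as follows. Add a nonterminal $V$ with mode *catch* and the same productions as the old start symbol. Then add a new start symbol with productions $S\xrightarrow{1/2}bSS$ and $S\xrightarrow{1/2}bV$.

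**Lemma 4** *The envelope of a $\kappa$-killed program is consistent. If it is equivalent to a PCFG over a field $K$ containing $\kappa$, then the program's success probability $\gamma$ lies in $K$.*

**Proof:** The calls to $S$ form a critical binary branching process, which is almost surely finite and has infinite expected size. So the envelope is consistent, and the start symbol of an equivalent grammar is heavy.

Let $h(x)=\mathbb Ee^{x\ell}$, which is finite and smooth near $0$. Up to the factor $q_S$, the grammar's function $F_S$ is

$$\sum_{k\ge0}\frac1{k+1}\binom{2k}{k}\Big(\frac{e^{\theta_b}}2\Big)^{2k+1}h(\theta_a)^{k+1}.$$

This converges when $\theta_b=-\frac12\ln h(\theta_a)$. Lemma 3 therefore gives $c_ax-\frac12c_b\ln h(x)\le0$ for all $x$ near $0$, with equality at $0$. Differentiating yields $c_a=\frac12c_b\,\mathbb E\ell$. Since $c\ne0$, we get $\mathbb E\ell\in K$. Now use (1). ∎

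Success probabilities generate every finite real extension of the field of weights.

**Lemma 5** *Let $\alpha\in\mathbb R$ be algebraic over $K$. There is a polynomial $\varphi(x)=\sum p_kx^k$ with nonnegative coefficients in $K$ such that $\varphi(1)<1$, $\varphi'(1)<1$, and the unique fixed point $\gamma$ of $\varphi$ in $[0,1]$ satisfies $K(\gamma)=K(\alpha)$.*

**Proof:** Let $\alpha=\alpha_1,\dots,\alpha_\nu$ be the conjugates of $\alpha$ over $K$. For a small rational $\eta>0$, consider

$$g(x)=(x-4\eta)(x-\eta)(x+1)^{\nu-1}.$$

Its linear coefficient is negative and all its other coefficients are positive. Also $g(2\eta)<0$ and $g'(2\eta)<0$.

By interpolation, some real polynomial sends $\alpha_1$ to $\eta$ and every other $\alpha_i$ to $-1$. Approximate it by $h\in\mathbb Q[x]$. If the approximation is close enough, then

$$\tilde g(x)=(x-4\eta)\prod_i(x-h(\alpha_i))\in K[x]$$

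satisfies the same strict inequalities as $g$. Moreover $0<h(\alpha)<2\eta$, and $h(\alpha_i)\ne h(\alpha)$ for $i>1$. The last property gives $K(h(\alpha))=K(\alpha)$.

Write $\tilde g(2\eta x)=A(\varphi(x)-x)$, where $-A$ is the linear coefficient of the left side. Then $\varphi$ and $\gamma=h(\alpha)/(2\eta)$ are as required. Uniqueness follows from convexity and $\varphi(1)<1$. ∎

Recall that a field $K\subseteq\mathbb R$ is *real closed* when it contains every real number algebraic over it.

**Theorem 6** *For a field $K\subseteq\mathbb R$ the following are equivalent.*

1. *$K$ is real closed.*
2. *Every consistent shift-reduce PPDA over $K$ is equivalent to a PCFG over $K$, not necessarily consistent.*
3. *Every consistent PCFG over $K$ is equivalent to a shift-reduce PPDA over $K$.*

**Proof:** Suppose that a real $\alpha\notin K$ is algebraic over $K$. Take $\varphi$ and $\gamma\notin K$ from lemma 5, and let $\kappa=1-\varphi(1)$. The $\kappa$-killed program with productions $X\xrightarrow{p_k}aX^k$ succeeds with probability $\gamma$. By lemma 4, its envelope violates statement 2. The grammar with productions $X\xrightarrow{p_k}X^k$ and $X\xrightarrow{\kappa}a$ is consistent, since $\varphi'(1)<1$. It gives $\epsilon$ probability $\gamma$, and so violates statement 3.

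Now let $K$ be real closed. By Tarski's transfer principle, a first-order statement about ordered fields with parameters in $K$ holds in $K$ exactly when it holds in $\mathbb R$. In particular, a finite least nonnegative solution of a polynomial system over $K$ lies in $K$. AMP's theorem 3 builds a weighted grammar from the automaton's weights and rescales it by its norms, which form such a solution. This proves statement 2.

For statement 3, each $P_G(y)$ lies in $K$, because the weights with which nonterminals derive substrings of $y$ also form such a solution. AMP's theorem 7 supplies an equivalent shift-reduce PPDA $M$ over $\mathbb R$. Regard its weights as unknowns. By Hilbert's basis theorem, the polynomial equations $P_M(y)=P_G(y)$ are equivalent to finitely many of them. Together with nonnegativity and normalization they have a real solution, and hence a solution in $K$. ∎

**Theorem 7** *Let $n\ge3$ and $N=2^n-1$. There is a consistent shift-reduce PPDA of size $O(n)$, with two letters and weights in $\{\frac14,\frac12,1\}$, with the following property. Every equivalent PCFG has a weight that cannot be reached from $\mathbb Q$ by repeatedly adjoining radicals and roots of polynomials of degree less than $N$.*

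**Proof:** Read $T_0$ as the empty string. Take the envelope of the program with start symbol $T_1$ and productions

$$T_i\xrightarrow{1/4}aT_{i-1}T_{i-1},\qquad T_i\xrightarrow{1/4}aT_{i-1}T_{i-1}T_n,\qquad T_i\xrightarrow{1/2}a\,!\qquad(1\le i\le n).$$

The success probabilities satisfy $\gamma_0=1$ and $\gamma_i=\gamma_{i-1}^2(1+\gamma_n)/4$. With $\gamma=\gamma_1$, this gives $\gamma_i=\gamma^{2^i-1}$ and

$$\gamma^N-4\gamma+1=0.$$

The polynomial $x^N-4x+1$ is irreducible, by Perron's criterion applied to its reciprocal. Osada (1987) proved that an irreducible integer polynomial $x^N+ax+b$ with $\gcd((N-1)a,Nb)=1$ has Galois group $S_N$. This applies because $N$ is odd.

The numbers reachable as in the statement form a field. For any such number, each composition factor of the Galois group of its normal closure is cyclic or a subquotient of $S_{N-1}$. The simple group $A_N$ is neither, so $\gamma$ lies outside that field. By lemma 4, $\gamma$ lies in the field generated by the weights of any equivalent grammar. ∎

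## 5 Marked Derivations

We turn to approximation. In this section and the next, $G$ is rational and $s=|G|$.

Fix $0<t<1$ and put $L=\ln(1/t)$. Grow a tree from a symbol $X$ of positive norm, conditioned to be finite. Then *mark* each letter of its yield independently with probability $t$. This is the ghost-field device of percolation theory (Aizenman and Barsky, 1987). Define

$$u_X=\Pr(\text{at least one mark}),\qquad r_X=\Pr(\text{exactly one mark}\mid\text{at least one mark}).$$

Symbols with $u_X=0$ are omitted from all statements and sums involving these quantities. For $D\ge0$, say that $X$ has *defect at most $D$* if

$$r_XL\le\ln(1/u_X)+D.$$

Terminals have defect $0$. We shall show that the start symbol has defect $O(s)$, uniformly in $t$.

The productions $X\to XX\mid Y$, with equal weights, show the mechanism. They give $u_X=\sqrt{u_Y}$, so nesting them makes a very rare mark likely. (Esparza et al., 2010, use such nesting to slow down Newton's method.) They also give $r_X\approx r_Y/2$ when $u_Y$ is small. Thus $r$ and $\ln(1/u)$ are halved together.

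We reduce each component to a single-type branching process in the standard way. Let $X$ belong to a component $C$ of norm $1$. The *piece* of $X$ is obtained by expanding the root $X$ and thereafter only nonterminals of $C\setminus\{X\}$. Its *leaves* are its terminals and its unexpanded nonterminals. Let $Z$ be the number of leaves labeled $X$, and let $s_C$ be the total size of the productions of $C$.

**Lemma 8** *There is $R=2^{O(s_C)}$, with $R\ge1$, that bounds both the expected number of leaves and $\mathbb E\binom Z3$, and for which one of the following holds:*

- *(i) $\mathbb EZ\le1-1/R$;*
- *(ii) $\mathbb EZ=1$ and $\Pr(Z\ge2)\ge1/R$.*

**Proof:** Let $B'$ be $B_C$ with column $X$ set to zero. By (F1) and Perron–Frobenius, $\rho(B')<1$. Consider pieces grown by the same rule from each root in $C$. Their expected numbers of nodes, and of $X$-leaves, solve systems $(I-B')x=b$.

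Multiply each row by the product of the denominators in that nonterminal's productions. If these productions have total size $s'$, the augmented row becomes an integer vector of absolute sum $2^{O(s')}$. By Cramer's rule, the solutions have numerators and denominators at most $2^{O(s_C)}$. Let $m=2^{O(s_C)}$ bound the expected numbers of nodes.

Count pairs and triples of leaves by their lowest common ancestor. Subtrees of different children are independent, and a node has at most $s_C$ children. So the expected number of pairs is at most $m\cdot s_C^2m^2$. A triple lies under three children of its ancestor, or splits into a leaf and a pair under two children. Hence

$$\mathbb E\tbinom Z3\le m\,(s_C^3m^3+s_C^2\cdot m\cdot s_C^2m^3)=2^{O(s_C)}.$$

The branching process with offspring number $Z$ dies out almost surely, so $\mathbb EZ\le1$ and $\Pr(Z=0)>0$. If $\mathbb EZ<1$, the bound on its denominator gives (i).

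If $\mathbb EZ=1$, then $Z\ge2$ is possible, so some production of $C$ has two symbols of $C$ on its right. Follow a shortest path from $X$ to that production, use it, and follow shortest paths from the two symbols to $X$. This has probability at least $2^{-4s_C}$, which gives (ii). ∎

**Lemma 9** *Suppose $r_X=\sum_Y\pi_Yr_Y$, where each $Y$ has defect at most $D$, each $\pi_Y\ge0$, and $\sigma=\sum_Y\pi_Y\le1$. Suppose also that $\sum_Y\pi_Y/u_Y\le Q/u_X^{\,j}$ with $Q\ge1$. Then*

$$r_XL\le j\sigma\ln(1/u_X)+\ln Q+1+D.$$

**Proof:** We may assume $\sigma>0$. By concavity of the logarithm,

$$r_XL\le D+\sum_Y\pi_Y\ln\frac1{u_Y}\le D+\sigma\ln\frac{Q}{\sigma u_X^{\,j}}.$$

Now use $\sigma\ln(1/\sigma)\le1$. ∎

**Lemma 10** *Every symbol of norm $1$ has defect $O(s)$.*

**Proof:** Let $X\in C$, and suppose that all symbols strictly below $C$ have defect at most $D$. We show that $X$ has defect at most $D+4\ln R+2=D+O(s_C)$. The lemma then follows by induction over components, since $\sum_Cs_C\le s$.

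Write $u=u_X$. Call a leaf of the piece *active* if its completed subtree contains a mark. Given the piece, leaves are active independently, a leaf $Y$ with probability $u_Y$. Let $J$ count the active $X$-leaves and $H$ the other active leaves. Then

$$u=\Pr(J+H\ge1),\qquad\mathbb EJ=u\,\mathbb EZ.$$

Let $a_Y$ be the probability that there is exactly one active leaf and that its label is $Y$. Computing the probability of exactly one mark gives $ur_X=\sum_Ya_Yr_Y$. Put $\Delta=u-a_X$, which is shown to be positive in both cases below. Then

$$r_X=\sum_{Y\ne X}\pi_Yr_Y,\qquad\pi_Y=a_Y/\Delta,\qquad\sigma=\sum_{Y\neq X}\pi_Y\le1.$$

Each $a_Y$ is at most $u_Y$ times the expected number of $Y$-leaves. Hence

$$\sum_{Y\ne X}\pi_Y/u_Y\le R/\Delta.\tag{3}$$

In case (i) of lemma 8, $\Delta\ge u-\mathbb EJ\ge u/R$. Lemma 9 with $j=1$ and $Q=R^2$ proves the claim.

In case (ii), $\mathbb EJ=u$. Let $A=\Pr(J=0,\ H\ge1)$. Then

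$$A=u-\Pr(J\ge1)=\mathbb E(J-1)_+\ge\Pr(J\ge2)\ge u^2/R.$$

Furthermore,

$$A-\Pr(J\ge2)=\mathbb E(J-2)_+\le\mathbb E\tbinom J3\le Ru^3\le R^2uA.$$

With $x=\min(1,R^2u)$, it follows that

$$\Delta\ge A+\Pr(J\ge2)\ge(2-x)A.$$

Since $\sum_{Y\ne X}a_Y\le A$, we obtain $2\sigma\le2/(2-x)\le1+x$. Also $\Delta\ge u^2/R$, so by (3) lemma 9 applies with $j=2$ and $Q=R^2$. It gives

$$r_XL\le(1+x)\ln(1/u)+2\ln R+1+D.$$

Finally $1/u\le R^2/x$, so $x\ln(1/u)\le2\ln R+1$. This proves the claim. ∎

## 6 Renormalization

It remains to treat inconsistent grammars. Conditioned on being finite, the tree of $G$ is generated by AMP's renormalized grammar. Its nonterminals are those of positive norm, and its weights are

$$\hat w=w\,q_{Y_1}\cdots q_{Y_k}/q_X\qquad\text{for }X\xrightarrow{w}Y_1\cdots Y_k.$$

These weights may be irrational or doubly exponentially small. They differ from the original weights only on the set $U=\{X:0<q_X<1\}$.

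**Lemma 11** *If $S\in U$, the conditioned tree has at most $2^{O(s)}$ nodes labeled in $U$ in expectation.*

**Proof:** On $U$, the conditioned tree has mean matrix $\hat B_{XY}=B_{XY}q_Y/q_X$. The expected number of $U$-nodes at depth $k$ is $n_k=\sum_{Y\in U}(\hat B^k)_{SY}$. We give two bounds on $n_k$. Let $\delta=\min_{X\in U}d_X$, which is at least $2^{-O(s)}$ by (F2).

For the first bound, put $f_X=\ln(1/q_X)$, so that $f_X\ge\delta$ on $U$. For each $X\in U$,

$$\sum\hat w\exp\Big(\sum_if_{Y_i}\Big)\le\frac1{q_X},$$

where the sum is over its productions with $\hat w>0$. Jensen's inequality gives $\hat Bf\le f$, and hence $n_k\le f_S/\delta$.

To bound $f_S$, order the nonterminals of positive norm so that each $X$ has a production $X\to\alpha_X$ using only terminals and earlier nonterminals. These productions give a finite tree with at most $\prod_X(1+|\alpha_X|)\le2^s$ expansions, each of weight at least $2^{-s}$. So $f_S\le s2^s$, and

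$$n_k\le2^{O(s)}\quad\text{for all }k.\tag{4}$$

For the second bound, note that $(B_U^kd)_X$ is the probability of the following event in the unconditioned tree: at each depth up to $k$, exactly one node has an infinite subtree, and its label is in $U$.

By lemma 1(a), from any $X\in U$ some path through $U$ leads to a production containing a symbol of norm $0$ or two symbols of $U$. A shortest such path uses at most $\nu=|U|$ productions, including the last, and they are distinct. With probability at least $\eta=2^{-s}\delta^2$, the tree follows this path and the indicated symbols have infinite subtrees. The tree is then infinite, but the event above fails for $k=\nu$. Therefore $B_U^\nu d\le(1-\eta)d$, and

$$n_k\le\frac{(B_U^kd)_S}{\delta q_S}\le\frac{(1-\eta)^{\lfloor k/\nu\rfloor}}{\delta q_S}.\tag{5}$$

Let $k_0=\nu\lceil(f_S+\ln(1/\delta))/\eta\rceil=2^{O(s)}$. By (4), the terms with $k<k_0$ sum to $2^{O(s)}$. By (5), the remaining terms sum to at most $\nu/\eta=2^{O(s)}$. ∎

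**Theorem 12** *There is an absolute constant $c$ such that, for every rational PCFG $G$, consistent or not, and every $T\ge2$,*

$$P_G(T\le|y|\le2T)\le\frac{c\,|G|}{\ln T}.$$

**Proof:** Take $t=1/T$. We may assume $u_S>0$. We claim that $S$ has defect $O(s)$. If $q_S=1$, this is lemma 10.

Otherwise, expand only the $U$-nodes of the conditioned tree. The resulting leaves have norm $1$, and hence defect $O(s)$. By lemma 11, their expected number is at most some $Q=2^{O(s)}$. Define $a_Y$ for these leaves as in lemma 10, and put $\pi_Y=a_Y/u_S$. Then $r_S=\sum\pi_Yr_Y$, $\sum\pi_Y\le1$ and $\sum\pi_Y/u_Y\le Q/u_S$. Lemma 9 with $j=1$ proves the claim.

The probability of exactly one mark is therefore

$$u_Sr_S\le\frac{u_S\ln(1/u_S)+O(s)}{L}=O\!\left(\frac{s}{\ln T}\right).$$

A string of length $\ell\in[T,2T]$ receives exactly one mark with probability

$$\ell t(1-t)^{\ell-1}\ge(1-1/T)^{2T}\ge\tfrac1{16}.$$

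The theorem follows. ∎

## 7 The Main Theorem

Let $\tau$ be the number of fair coin tosses needed to obtain $N$ consecutive heads, and let $W_N$ be the distribution of the string $a^\tau$. The total variation distance between two distributions is the largest difference between the probabilities they assign to an event.

**Theorem 13** *Let $n\ge1$ and $N=2^n-1$.*

1. *$W_N$ is defined by a consistent shift-reduce PPDA with $O(n)$ transitions, each of weight $\frac12$ or $1$.*
2. *For $0<\delta\le1$, every rational PCFG $G$, consistent or not, whose distribution is within total variation distance $1-\delta$ of $W_N$ satisfies*
$$|G|=\Omega\!\left(\frac{\delta N}{\log(2/\delta)}\right).$$
3. *$W_N$ is defined exactly by a consistent rational PCFG of size $O(N)$.*

**Proof:** For statement 1, read $T_0$ as the empty string and take the program

$$T_i\xrightarrow{1/2}aT_{i-1}T_{i-1},\qquad T_i\xrightarrow{1/2}a\,!\qquad(1\le i\le n).$$

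The start symbol is $T_n$, with mode *retry*. Read the two productions as heads and tails. An attempt at $T_i$ fails at its first tail and succeeds after $2^i-1$ heads. So the output is $a^\tau$, and section 3 supplies the automaton.

For statement 2, let $k=\lceil\log_2(4/\delta)\rceil$. If $k>N/2$ the bound is trivial, so assume $k\le N/2$. A run of $N$ heads ends at a given toss with probability at most $2^{-N}$. Hence $\Pr(\tau<2^{N-k})\le2^{-k}$. Since $\mathbb E\tau=2^{N+1}-2$, Markov's inequality gives $\Pr(\tau\ge2^{N+k+1})\le2^{-k}$.

Thus $W_N$ gives probability at least $1-\delta/2$ to the lengths in $[2^{N-k},2^{N+k+1})$. The grammar must give them probability at least $\delta/2$. These lengths are covered by $2k+1$ intervals $[T,2T]$, each with $T\ge2^{N/2}$. Theorem 12 yields

$$\frac\delta2\le(2k+1)\,\frac{2c\,|G|}{N\ln2},$$

which is the required bound.

For statement 3, take start symbol $X_0$, productions $X_i\xrightarrow{1/2}aX_{i+1}$ and $X_i\xrightarrow{1/2}aX_0$ for $0\le i<N$, and $X_N\xrightarrow{1}\epsilon$. ∎

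## 8 Conclusions

The equivalence of PCFGs and shift-reduce PPDAs depends on the numbers allowed as weights. The real algebraic numbers are the smallest field over which it holds, and within that field a small automaton can force a weight of exponential degree.

When weights are written as fractions, translation from automata to grammars requires exponential size, even with a constant error. This confirms, for description length, AMP's suggestion that no concise translation exists in that direction. In particular, grammars with bounded right-hand sides and $b$-bit weights need $\Omega(2^n/b)$ productions to approximate the automata of theorem 13.

The bound does not apply when an arbitrary real weight counts as one parameter, and its witnesses generate strings of doubly exponential length. We have not determined whether approximating rational grammars by rational shift-reduce automata can also require superpolynomial size.

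## References

Steven Abney, David McAllester, and Fernando Pereira. 1999. Relating probabilistic grammars and automata. In *Proceedings of the 37th Annual Meeting of the ACL*, pages 542–549.

Michael Aizenman and David J. Barsky. 1987. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108:489–526.

Tomáš Brázdil, Stefan Kiefer, Antonín Kučera, and Ivana Hutařová Vařeková. 2015. Runtime analysis of probabilistic programs with unbounded recursion. *Journal of Computer and System Sciences*, 81(1). arXiv:1007.1710.

Javier Esparza, Stefan Kiefer, and Michael Luttenberger. 2010. Computing the least fixed point of positive polynomial systems. *SIAM Journal on Computing*, 39(6).

Kousha Etessami, Alistair Stewart, and Mihalis Yannakakis. 2012. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In *Proceedings of STOC*. Numbering follows arXiv:1201.2374.

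Kousha Etessami and Mihalis Yannakakis. 2009. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1).

Jonathan Goldstine, John K. Price, and Detlef Wotschke. 1982. A pushdown automaton or a context-free grammar: which is more economical? *Theoretical Computer Science*, 18(1):33–40.

Theodore E. Harris. 1963. *The Theory of Branching Processes*. Springer.

Mark-Jan Nederhof and Giorgio Satta. 2006. Probabilistic parsing strategies. *Journal of the ACM*, 53(3).

Hiroyuki Osada. 1987. The Galois groups of the polynomials $X^n+aX^l+b$. *Journal of Number Theory*, 25:230–238.

Tobias Winkler and Joost-Pieter Katoen. 2023. On certificates, expected runtimes, and termination in probabilistic pushdown automata. In *Proceedings of LICS*. arXiv:2304.09997.
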